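# Sharpening Safe Screening for SVM and Least Absolute Deviations via Extra Scans of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The DVI rule of Wang, Wonka and Ye screens the samples of the support vector machine (SVM) and of least absolute deviations regression (LAD) with a ball that contains the unknown solution. The ball is computed from the solution at the previous parameter value, without looking at the data. We ask how much smaller it can be made by scanning the data $q$ more times. Let $r$ be the DVI radius, $C$ the new parameter value and $R$ the norm of the previous solution. Over a wide range of parameters, we show that the best radius $r_q$ that can be guaranteed satisfies
$$\frac1{r_q^2}=\frac1{r^2}+\Theta\Big(\frac{q^3}{C^2}\Big)\ \text{ for LAD},\qquad \frac1{r_q^2}=\frac1{r^2}+\Theta\Big(\frac{q^3}{C^2}+\frac1{R^2r^2}\Big)\ \text{ for SVM}.$$
A new deterministic safe rule attains these radii, and the matching lower bounds hold for randomized rules. Regions of other shapes do not help. For large $R$, if a sample's hyperplane meets the DVI ball shrunk by one percent, then deciding the status of that one sample takes $\Omega((C/r)^{2/3})$ scans in the worst case. Up to a constant, this is the cost of reaching accuracy $r/100$ with no previous solution at all.

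## 1 Introduction

Safe screening removes parts of a learning problem that provably do not affect its solution. It was introduced for features in [4] and extended to the samples of SVM in [13]. Wang, Wonka and Ye [18] gave a simple rule, DVI, that covers both SVM and LAD. From the solution at a parameter value $C_0$, two variational inequalities produce a ball containing the solution at $C>C_0$. One scan of the data then discards every sample whose hyperplane misses the ball.

The derivation of this ball uses only the convexity of the loss. Scans are cheap compared with training, so one might expect ten or a hundred additional scans to buy a much smaller ball. Later rules do spend more work on smaller regions. Ogawa et al. [14] intersect the DVI ball with a second ball. Gap-based rules build balls from the iterates of a solver [5, 15, 17], and Mialon et al. [11] run steps of the ellipsoid method. To our knowledge, it is not known how much any rule can be guaranteed to gain over DVI at a given cost.

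The cost of solving such problems from scratch is now well understood. Karmarkar, O'Carroll and Sidford [7, 8] solve matrix games, including the hard-margin SVM, to accuracy $\epsilon$ with $\tilde O(\epsilon^{-2/3})$ matrix-vector products. Kornowski and Shamir [10] prove a deterministic lower bound that matches up to logarithms, and a preprint of Wu and Fang [19] treats randomized algorithms. These results do not answer our question, for two reasons. A screening rule holds an exact solution of an almost identical problem, which the lower bounds do not allow. Moreover, a bound on the radius up to a constant factor cannot tell whether the DVI ball can be halved.

In this paper, we determine the *gain over DVI* up to absolute constants, for every number of scans $q\ge4$.

1. We give a safe rule, DVI$_q$, that adds $\Omega(q^3/C^2)$ to the inverse squared radius on every data set. For SVM, two scans add a further term that has no counterpart for LAD.
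2. We prove that both terms are optimal. The lower bounds have no logarithmic loss, and they hold for randomized rules that are given exact primal and dual solutions at $C_0$.
3. We show that for any two points of the DVI ball, there are data sets that few scans cannot tell apart and whose solutions lie near those points. Hence the DVI test is nearly optimal sample by sample.
4. We show that the DVI radius is also nearly optimal for streaming rules with few passes and subquadratic memory, whatever they compute from each sample.

Several of our tools come from earlier work. The inequality in Lemma 2 underlies the safe balls of [14, 17], and shrinking a ball by intersection is the idea of geometric descent [2]. Our inner solver is a Euclidean version of the "smooth until proven guilty" method of [7], which builds on [12]. The exponent $2/3$ comes from this method. Our hard instances rest on the difficulty of testing rank [16], which we prove in the form we need by a Gaussian reduction like that of [1].

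Section 2 defines the problem and states the main theorem. Section 3 shows how to shrink a safe ball, Section 4 derives the DVI$_q$ rules, and Section 5 gives the additional step for SVM. Section 6 proves the lower bounds, and Section 7 concludes. Three technical proofs are in the appendix.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $[t]_+=\max\{t,0\}$. The closed ball with center $o$ and radius $\rho$ is $B(o,\rho)$. The $i$th coordinate of $z$ is $[z]_i$. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

## 2 Basics and Motivations

A data set consists of samples $(x_i,y_i)\in\mathbb R^n\times\mathbb R$, $i=1,\dots,l$, with $\|x_i\|\le1$. Let $X$ be the matrix with rows $x_i^T$, and let $w^*(C)$ solve
$$\min_w\ \frac1{2C}\|w\|^2+\Phi(w),\qquad \Phi(w)=\frac1l\sum_{i=1}^l\varphi\big(y_i-\langle x_i,w\rangle\big).\tag{1}$$
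For LAD, $\varphi(t)=|t|$. For SVM, $\varphi(t)=[t]_+$, every $y_i$ equals $1$, and the class label is absorbed into $x_i$. We average the loss, so our $C$ is $l$ times the parameter of [18].

Put $[\alpha,\beta]=[-1,1]$ for LAD and $[0,1]$ for SVM. Then $\Phi$ is the maximum of the affine functions
$$m_\theta(w)=\tfrac1l\langle y-Xw,\theta\rangle,\qquad\theta\in[\alpha,\beta]^l .$$
As in [18], sample $i$ belongs to $\mathcal R$, $\mathcal E$ or $\mathcal L$ according as its *residual* $y_i-\langle x_i,w^*(C)\rangle$ is negative, zero or positive. A vector $\theta\in[\alpha,\beta]^l$ is a dual solution if $w^*(C)=\frac ClX^T\theta$ and $\theta$ equals $\alpha$ on $\mathcal R$ and $\beta$ on $\mathcal L$. A screening rule tries to identify members of $\mathcal R$ and $\mathcal L$.

Fix $0<C_0<C$, and write $w_0=w^*(C_0)$, $R=\|w_0\|$ and $w^*=w^*(C)$. The DVI bound [18] states that $w^*$ lies in the ball with diameter $[w_0,(C/C_0)w_0]$, that is,
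$$w^*\in\mathcal B:=B(o_0,r),\qquad o_0=\frac{C+C_0}{2C_0}w_0,\qquad r=\frac{C-C_0}{2C_0}R.\tag{2}$$
We assume $R>0$. Since $\Phi$ is $1$-Lipschitz, $R\le C_0$. Thus $r\le C/2$ and $\|o_0\|\le C$.

A **scan** returns $(Xw,X^T\theta)$ for vectors $w$ and $\theta$ of the algorithm's choice. This is the oracle of [8, 10]. The responses $y$ are known, and computation between scans is free. The norms $\|x_i\|$ enter only in the final screening test. Section 6.5 treats a model in which they are available throughout.

Consider randomized algorithms that receive $w_0$ and a dual solution at $C_0$, make at most $q$ scans, and output a point. Let $r_q=r_q(C_0,C,R)$ be the infimum of those $\rho$ for which some such algorithm outputs a point within $\rho$ of $w^*$ with probability at least $2/3$. This must hold on every input with $\|w_0\|=R$, of any size.

**Theorem 1.** *Suppose that*
$$C_0<C\le2C_0,\qquad 8\le R\le\sqrt{C_0}/8.\tag{3}$$
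*Then, for every $q\ge4$,*
$$\Big(\frac r{r_q}\Big)^2-1=\begin{cases}\Theta\big(q^3r^2/C^2\big)&\text{for LAD},\\[2pt] \Theta\big(q^3r^2/C^2+1/R^2\big)&\text{for SVM}.\end{cases}$$
*A gain of this order is achieved by a deterministic algorithm that uses only $w_0$ and never errs. No larger order is possible even if primal and dual solutions are supplied for all parameter values in $[128,C_0]$.*

For SVM, the range of $R$ in (3) is the natural one up to constants. Comparison with $w=0$ gives $R\le\sqrt{2C_0}$, and if $R<1$ then no sample reaches the margin.

## 3 Estimation of the Primal Optimal Solution

Call a ball *safe* if it contains $w^*$. The first lemma shows how a point and an affine lower bound on $\Phi$ can shrink a safe ball.

**Lemma 2.** *Let $B(o,\rho)$ be safe. Given a point $u$ and an affine function $m\le\Phi$, put*
$$Q(w)=\langle w,w-u\rangle+C\big(m(w)-\Phi(u)\big),\qquad b=\nabla Q(o).$$
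*Suppose that $h>0$ satisfies*
$$\rho^2+Q(o)\ge h\max\{h,\|b\|\}.\tag{4}$$
*Let $\sigma=h/\max\{h,\|b\|\}$. Then the ball with center $o-\sigma b/2$ and squared radius $\rho^2-\frac34h^2$ is safe.*

*Proof.* Since $-w^*/C\in\partial\Phi(w^*)$,
$$\Phi(u)\ge\Phi(w^*)+\langle w^*,w^*-u\rangle/C\ge m(w^*)+\langle w^*,w^*-u\rangle/C.$$
Hence $0\ge Q(w^*)=\|w^*-o\|^2+\langle b,w^*-o\rangle+Q(o)$. Multiply this by $\sigma\in(0,1]$ and add $1-\sigma$ times the inequality $\|w^*-o\|^2\le\rho^2$. Completing the square gives
$$\|w^*-o+\sigma b/2\|^2\le\rho^2-\sigma\big(\rho^2+Q(o)\big)+\tfrac14\sigma^2\|b\|^2\le\rho^2-h^2+\tfrac14h^2.\qquad\square$$

We obtain $u$ and $m$ by solving a problem in a small neighborhood of the center. The size of the neighborhood will be matched to the number of available scans.

**Lemma 3.** *Given $o$, $h>0$ and an integer $T\ge1$, one can compute with $7T$ scans a point $u\in B(o,h)$, the value $\Phi(u)$, and an affine function $m\le\Phi$ such that*
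$$\Phi(u)+\frac{\langle o,u\rangle}C\le\min_{w\in B(o,h)}\Big\{m(w)+\frac{\langle o,w\rangle}C\Big\}+\frac h{2T^{3/2}}.$$

The proof is in Appendix A. Together, the two lemmas give our basic estimate.

**Theorem 4.** *From a safe ball $B(o,\rho)$ and an integer $T\ge1$, one can compute with $7T$ scans a safe ball of squared radius $\rho^2-\frac34h^2$, where $h=\min\{\rho/2,\ T^{3/2}\rho^2/C\}$.*

*Proof.* Take $u$ and $m$ from Lemma 3, and put $a=\|o+C\nabla m\|$. The minimum in Lemma 3 equals $m(o)+(\|o\|^2-ha)/C$. Therefore
$$Q(o)\ge ha-\frac{Ch}{2T^{3/2}}\ge ha-\frac{\rho^2}2,$$
and so $\rho^2+Q(o)\ge h(h+a)$. Also, $b=(o-u)+(o+C\nabla m)$ has norm at most $h+a$. Thus (4) holds. $\square$

## 4 The Proposed DVI$_q$ Rules

We now apply these estimates to the DVI ball. This section does not need assumption (3).

**Theorem 5.** *For SVM and LAD, the following can be computed from $w_0$.*

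1. *With two scans, a safe ball whose radius $\rho$ satisfies $\rho^{-2}\ge r^{-2}+\frac3{16}C^{-2}$.*
2. *With $217T$ scans, for any integer $T\ge1$, a safe ball whose radius satisfies $\rho^{-2}\ge r^{-2}+\frac34T^3C^{-2}$.*

*Proof.* Both parts use the inequality $(\rho^2-\frac34h^2)^{-1}\ge\rho^{-2}+\frac34h^2\rho^{-4}$.

For the first part, two scans give an affine $m\le\Phi$ with $m(o_0)=\Phi(o_0)$. With $u=o=o_0$, we have $Q(o)=0$ and $\|b\|\le\|o_0\|+C\le2C$. So (4) holds with $h=r^2/(2C)$.

For the second part, start from $\mathcal B$. While the current radius satisfies $(C/(2\rho))^{2/3}<T$, apply Theorem 4 with $\lceil(C/(2\rho))^{2/3}\rceil$ in place of $T$. In each such round $h=\rho/2$, so $\rho^2$ is multiplied by $13/16$.

The numbers $(C/(2\rho))^{2/3}$ in these rounds lie in $[1,T)$ and grow by the factor $(16/13)^{1/3}$. Their sum is less than $15T$, so the rounds cost at most $7\cdot2\cdot15T=210T$ scans.

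Finally, apply Theorem 4 once with $T$ itself. Now $h=T^{3/2}\rho^2/C$, and $\rho^{-2}$ increases by at least $\frac34T^3/C^2$. $\square$

The second part also works from the ball $B(0,C)$, after $O(1)$ extra scans. So accuracy $\rho\le C$ can be reached from scratch with $O((C/\rho)^{2/3})$ scans.

**Corollary 6 (DVI$_q$).** *Let $B(o,\rho)$ be a ball from Theorem 5, or from Theorem 7 below. Then*
$$\langle x_i,o\rangle-\rho\|x_i\|>y_i\ \Rightarrow\ i\in\mathcal R,\qquad \langle x_i,o\rangle+\rho\|x_i\|<y_i\ \Rightarrow\ i\in\mathcal L.$$

This follows from the Cauchy–Schwarz inequality. Running the DVI test as well ensures that every sample discarded by DVI is still discarded.

## 5 Screening Rules for SVM

In SVM, a sample that reaches the margin must have a positive component along the solution. Two scans suffice to exploit this.

**Theorem 7.** *For SVM with $C\le2C_0$ and $R\ge1$, two scans give a safe ball of squared radius $r^2\big(1-\frac3{25R^2}\big)$.*

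*Proof.* Let $e=w_0/R$ and $u=w_0+\frac r2e$. Then $o_0=w_0+re$ and $\|u\|\le\frac54R$. Set $[\theta]_i=1$ if $\langle x_i,u\rangle<1$, and $[\theta]_i=0$ otherwise. Two scans give $m=m_\theta$, which satisfies $m(u)=\Phi(u)$.

Let $\theta^0$ be a dual solution at $C_0$, used only in the analysis. Then
$$\nabla m=-\frac{w_0}{C_0}+g,\qquad g=\frac1l\sum_i[\theta^0-\theta]_i\,x_i .$$
If $[\theta]_i=1$, then $\langle x_i,w_0\rangle<1$, and so $[\theta^0]_i=1$. Hence every nonzero term of $g$ has a positive coefficient and satisfies $\langle x_i,u\rangle\ge1\ge\|x_i\|$. It follows that $\langle g,u\rangle\ge\|g\|$, and thus $\langle g,e\rangle\ge4\|g\|/(5R)$.

Here $Q(w)=\langle w-(C/C_0)w_0+Cg,\ w-u\rangle$. Put $h=2r/(5R)\le r/2$. At $o=o_0$ we get
$$r^2+Q(o_0)=\frac{r^2}2+\frac{Cr}2\langle g,e\rangle\ge h\Big(\frac r2+C\|g\|\Big),\qquad b=-\frac r2e+Cg.$$
So (4) holds, and Lemma 2 completes the proof. $\square$

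Theorems 5 and 7 prove the algorithmic half of Theorem 1. Compute the ball of Theorem 5(1) and, for SVM, the ball of Theorem 7. If $q\ge250$, also compute the ball of Theorem 5(2) with $T=\lfloor q/250\rfloor$. Then keep the smallest.

## 6 Lower Bounds for SVM and LAD

We build data sets in which the solution path runs into a wall at or after $C_0$. Whether the wall holds depends on whether a hidden linear system is solvable. Up to $C_0$ the wall exerts no force, so the known solutions say nothing about it.

### 6.1 Switches

**Definition 8.** *A switch is a matrix with rows $a_1,\dots,a_N\in\mathbb R^{k+1}$ of norm at most $1$, with coordinates indexed from $0$. Its penalty is $S(z)=\frac1N\sum_i[\langle a_i,z\rangle]_+$. The switch is*

- *$\kappa$-closed if $S(z)\ge\kappa[z]_0$ for all $z$;*
- *$L$-open if some $\bar z$ satisfies $[\bar z]_0=1$, $\|\bar z\|\le L$ and $S(\bar z)=0$.*

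We call two random inputs *$(q,\eta)$-indistinguishable* if, for every randomized algorithm making at most $q$ scans, the two output distributions are within $\eta$ in total variation.

**Lemma 9.** *For $q\ge1$ and $0<\eta\le1/4$, there are two $(q,\eta)$-indistinguishable random switches of the same size, with $N,k=O(q/\eta^2)$. One is always $\kappa$-closed and the other is always $L$-open, where $\kappa\le1/2$ and $L/\kappa=O(\eta^{-5}q^{3/2})$.*

The proof is in Appendix B.

### 6.2 From switches to data sets

Assume (3) for the rest of the section. Fix $v_0\in\mathbb R^d$, of norm $R$ for LAD and of norm $\sqrt{R^2-16}$ for SVM. Put $\hat v=(C/C_0)v_0$. Let $\tilde{\mathcal B}$ be the ball with diameter $[v_0,\hat v]$. Its radius is $\tilde r=r\|v_0\|/R\le r$.

Choose $u_1,u_2\in\tilde{\mathcal B}$. Let $\nu_j$ be the unit vector along $\hat v-u_j$, with $\nu_j=0$ if $u_j=\hat v$. Take two switches with $N$ rows each and penalties $S_1,S_2$, and take $0<\kappa\le1/2$. For $w=(v,z_1,z_2)$, define
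$$\lambda=\frac{64r}{\kappa C},\qquad p_j(w)=\frac{\lambda\langle\nu_j,v-u_j\rangle-[z_j]_0}{2(1+\lambda R)},\qquad \Psi_j(w)=\frac{[p_j(w)]_+}{16}+\frac{S_j(z_j)}{32}.$$
Consider, for a parameter value $C'$, the problem
$$\min_w\ \frac1{2C'}\|w\|^2-\frac{\langle v_0,v\rangle}{C_0}+\Psi_1(w)+\Psi_2(w).\tag{5}$$

Since $u_j\in\tilde{\mathcal B}$, we have $\langle\hat v-u_j,v_0-u_j\rangle\le0$ and $\langle\hat v-u_j,v_0\rangle\ge0$. So both $\Psi_j$ vanish at $(\sigma v_0,0,0)$ for $0\le\sigma\le1$. For $C'\le C_0$, the minimizer of (5) is therefore $((C'/C_0)v_0,0,0)$, whatever the switches are.

**Lemma 10.** *For each of SVM and LAD, there is a data set of $O(N)$ samples with the following properties.*

1. *For $128\le C'\le C$, its solution is the minimizer of (5), followed in the SVM case by one more coordinate equal to $4$. In particular, $\|w_0\|=R$.*
2. *The responses, and a dual solution for each $C'\in[128,C_0]$, do not depend on the entries of the switches.*
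3. *Each switch row determines one or two samples, and the other samples are fixed. A scan of the data can be simulated with one scan of each switch.*

The proof is in Appendix C. At $C'=C$, the switches decide where the solution goes.

**Lemma 11.** *Let $w$ minimize (5) for $C'=C$, and put $\bar u=(u_1,0,0)$.*

1. *If switch 1 is $\kappa$-closed and switch 2 is $L$-open, then*
$$\|w-\bar u\|\le\lambda L[\langle\nu_2,u_1-u_2\rangle]_+\le2\lambda Lr.$$
*The same holds with the indices exchanged.*
2. *If switch 1 is $L$-open and $\nu_2=0$, then $\|w-\bar u\|\ge\|\hat v-u_1\|/\sqrt{1+\lambda^2L^2}$.*

*Proof.* Put $\hat w=(\hat v,0,0)$. Up to a constant, the objective is $J=\frac1{2C}\|\cdot-\hat w\|^2+\Psi_1+\Psi_2$.

For the first part, closedness gives $S_1(z)\ge\kappa[[z]_0]_+$. Hence, at every point,
$$\Psi_1\ge\min\Big\{\frac1{32(1/\lambda+R)},\frac{\kappa\lambda}{32}\Big\}\,[\langle\nu_1,v-u_1\rangle]_+ .$$
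The second entry of the minimum equals $2r/C$. The first is at least $2r/C$, because $1/\lambda$ and $R$ are both at most $C/(128r)$. Here we used $\kappa\le1/2$, $r\le R/2$ and $64R^2\le C$.

Since $\|\hat v-u_1\|\le2r$, we obtain $\Psi_1\ge\langle\hat v-u_1,v-u_1\rangle/C$. Therefore
$$2C\,J(w)\ge\|w-\bar u\|^2+\|\hat v-u_1\|^2.$$
Now let $\bar z$ witness that switch 2 is open, and put $t=[\langle\nu_2,u_1-u_2\rangle]_+$. Both $\Psi_j$ vanish at $(u_1,0,\lambda t\bar z)$. So $2C\,J(w)\le\|\hat v-u_1\|^2+(\lambda Lt)^2$, and the claim follows.

For the second part, we may assume $u_1\ne\hat v$. Let $\bar z$ witness that switch 1 is open, and put $\xi=(\nu_1,\lambda\bar z,0)$. The nonnegative function $\Psi_1+\Psi_2$ vanishes at $\bar u+\sigma\xi$ for all $\sigma\ge0$. It has the subgradient $(\hat w-w)/C$ at $w$. Hence $\langle\hat w-w,\bar u+\sigma\xi-w\rangle\le0$. Letting $\sigma\to\infty$ gives $\langle\hat w-w,\xi\rangle\le0$, and so
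$$\langle w-\bar u,\xi\rangle\ge\langle\hat w-\bar u,\xi\rangle=\|\hat v-u_1\|.$$
Finally, $\|\xi\|^2\le1+\lambda^2L^2$. $\square$

### 6.3 The optimal radius

*Proof of the lower bound in Theorem 1.* Take $d=1$, $u_1=v_0$ and $u_2=\hat v$. Let switch 2 be a zero matrix with one column, which is $1$-open. By Lemmas 10 and 11,
$$w^*=w_0\ \text{ if switch 1 is $\kappa$-closed},\qquad \|w^*-w_0\|\ge\frac{2\tilde r}{\sqrt{1+\lambda^2L^2}}\ \text{ if it is $L$-open}.\tag{6}$$

Draw switch 1 from either distribution of Lemma 9, with $\eta=1/4$. The solutions supplied for $C'\in[128,C_0]$ are the same in both cases. Suppose that an algorithm with $q$ scans achieves a radius $\rho<\tilde r/\sqrt{1+\lambda^2L^2}$. Its output lies in $B(w_0,\rho)$ with probability at least $2/3$ in the closed case, and at most $1/3$ in the open case. This contradicts $(q,1/4)$-indistinguishability. Hence
$$(r/r_q)^2\le(r/\tilde r)^2(1+\lambda^2L^2),\qquad\lambda^2L^2=O(q^3r^2/C^2).$$
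For LAD, $\tilde r=r$. For SVM, $(r/\tilde r)^2=(1-16/R^2)^{-1}\le\min\{4/3,\ 1+22/R^2\}$. Both bounds follow. $\square$

### 6.4 Individual samples

Theorem 1 leaves open the possibility that a dome, an ellipsoid or a test tailored to one sample does much better than a ball. The next theorem excludes this.

**Theorem 12.** *There is an absolute constant $c>0$ with the following property. Assume (3), and let*
$$0<\eta\le\tfrac14,\qquad R\ge24/\eta,\qquad 1\le q\le c\,\eta^4(C/r)^{2/3}.$$
*Fix any $w_0\in\mathbb R^d$ of norm $R$, any two points $u_1,u_2$ of its DVI ball, and any admissible sample $(x,y)$ with $x\in\mathbb R^d$. For each of SVM and LAD, there are random data sets $\mathcal D_1,\mathcal D_2$ in a space $\mathbb R^n\supseteq\mathbb R^d$ such that:*

1. *both contain $(x,y)$ at the same known position;*
2. *at $C_0$, both have the solution $w_0$ and the same fixed dual solution;*
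3. *$\|w^*-u_j\|\le\eta r$ always holds on $\mathcal D_j$;*
4. *$\mathcal D_1$ and $\mathcal D_2$ are $(q,\eta)$-indistinguishable.*

*Proof.* Use independent switches from Lemma 9 with $\eta/2$ in place of $\eta$. In $\mathcal D_j$, switch $j$ is closed and the other is open. Each $\mathcal D_j$ is $(q,\eta/2)$-indistinguishable from the data set with two open switches, which gives item 4. The error in Lemma 11(1) is $2\lambda Lr=O(\eta^{-5}q^{3/2}r^2/C)$. This is at most $\eta r/3$ if $c$ is small enough.

For LAD, apply the construction with $v_0=w_0$ and the points $u_j$.

For SVM, let $\vartheta=\arcsin(4/R)$, and apply it with $v_0=w_0\cos\vartheta$ and the points $u_j\cos\vartheta$. Then apply to the data the plane rotation $W$, of angle $\vartheta$, that maps $(v_0,4)$ to $(w_0,0)$. We have
$$W(u_j\cos\vartheta,4)-(u_j,0)=(W\cos\vartheta-I)(u_j-w_0,0).$$
Since $\|W\cos\vartheta-I\|=\sin\vartheta$, this adds an error of at most $8r/R\le\eta r/3$.

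It remains to insert $(x,y)$. A fixed fraction of the samples in Appendix C are idle, meaning that $x_i=0$. Repeat all samples equally often, until $l\ge6C/(\eta r)$ and there are more than $R+2$ idle samples. Replace one idle sample by $(x,y)$, and cancel its effect at $C_0$ as follows.

- For LAD, replace another idle sample by $(x,2\langle x,w_0\rangle-y)$. The two residuals at $w_0$ are opposite, so the two multipliers can be chosen opposite.
- For SVM with $\langle x,w_0\rangle\ge1$, give the new sample the multiplier $0$.
- For SVM with $\langle x,w_0\rangle<1$, replace $M=\lfloor R\rfloor+1$ more idle samples by $-x/M$. All the new samples have positive residuals at $w_0$, and their feature vectors sum to zero.

Item 2 is preserved. The loss changes by a convex $(2/l)$-Lipschitz function. By strong convexity, $w^*$ moves by at most $2C/l\le\eta r/3$. Adding the three errors gives item 3. $\square$

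**Corollary 13.** *In the setting of Theorem 12, suppose that $|\langle x,o_0\rangle-y|<(1-\eta)r\|x\|$. Consider any rule that makes $q$ scans and, on every data set, assigns this sample to a wrong set with probability at most $\epsilon$. Then there is a data set on which the sample is not a support vector, yet the rule discards it with probability at most $2\epsilon+\eta$.*

*Proof.* Take $u_1=o_0+rx/\|x\|$ and $u_2=o_0-rx/\|x\|$. The sample is in $\mathcal R$ on $\mathcal D_1$ and in $\mathcal L$ on $\mathcal D_2$. On $\mathcal D_1$, the rule reports $\mathcal L$ with probability at most $\epsilon$. By comparison with $\mathcal D_2$, it reports $\mathcal R$ with probability at most $\epsilon+\eta$. Averaging over $\mathcal D_1$ gives the required data set. $\square$

### 6.5 Streaming rules

A pass over the data can compute more than a matrix-vector product. So consider algorithms that know $w_0$, read the samples together with their multipliers at $C_0$ in a given order, and process each one arbitrarily. Only the number of passes and the memory kept between samples are limited.

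We use the following information-theoretic result of Chen et al. [3]. A randomized algorithm that makes $o(\sqrt{\log k})$ passes over the arcs of a $k$-vertex directed graph, and decides with probability $2/3$ whether one given vertex can reach another, needs $k^{2-o(1)}$ bits of memory.

**Theorem 14.** *Fix $0<\eta\le1/4$. Assume (3), $R\ge24/\eta$ and $C/r\ge n^3$. For SVM or LAD with $n$ features, suppose that a streaming algorithm makes $o(\sqrt{\log n})$ passes and outputs a point within $(1-\eta)r$ of $w^*$ with probability $2/3$. Then it needs $n^{2-o(1)}$ bits of memory, even on data sets with $O(n^2)$ nonzero entries.*

*Proof.* Take a directed graph on $\{1,\dots,k\}$, where $k=n-4$ for SVM and $k=n-3$ for LAD. Form a switch from one half of each of the linear forms
$$[z]_0/\sqrt k-[z]_1,\qquad [z]_k,\qquad [z]_i-[z]_j\ \text{ for every arc }(i,j).$$
Pad it with zero rows to $N=k^2$.

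If vertex $1$ reaches vertex $k$, summing the forms along a path shows that the switch is $\kappa$-closed with $\kappa=\frac12k^{-5/2}$. Otherwise it is $\sqrt2$-open: set $[z]_0=1$, set $[z]_i=1/\sqrt k$ on the vertices reachable from $1$, and set the other coordinates to zero.

Use this switch in (6). Here $\lambda L=O(n^{-1/2})$ and $\tilde r\ge(1-\eta^2/36)r$. For large $n$, the distance in the open case therefore exceeds $2(1-\eta)r$. So testing whether the output lies in $B(w_0,(1-\eta)r)$ decides reachability. By Lemma 10, the stream of samples can be generated from the stream of arcs with $O(\log n)$ extra bits. Each sample has $O(1)$ nonzero entries. $\square$

## 7 Conclusion

We determined how much extra scans of the data can improve the DVI ball. The inverse squared radius grows by a term of order $q^3/C^2$, and for SVM by one further term that two scans already deliver. For large $R$, a fixed percentage of improvement therefore costs as much as reaching the same accuracy from scratch, and this cost grows as the parameter grid is refined. The same is true of deciding a single sample.

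These are worst-case statements, and they do not rule out larger gains on particular data sets. We counted scans but not the arithmetic between them, and we have not tested DVI$_q$ experimentally. Theorem 14 covers only a small number of passes, and the full trade-off for streaming rules remains open.

## A Proof of Lemma 3

Write $w=o+h\xi$ and $\theta=\sqrt l\,\zeta$. The pair $p=(\xi,\zeta)$ ranges over
$$\mathcal P=B(0,1)\times l^{-1/2}[\alpha,\beta]^l .$$
This set contains $0$, and $\|p\|^2\le2$ on it. Define
$$\Lambda(\xi,\zeta)=\frac1h\Big(m_\theta(w)+\frac{\langle o,w\rangle}C\Big),\qquad F=(\nabla_\xi\Lambda,-\nabla_\zeta\Lambda).$$
The bilinear part of $\Lambda$ is $-\langle\zeta,X\xi\rangle/\sqrt l$. Hence $F(p)=Kp+F(0)$, where $K$ is skew-symmetric and $\|K\|_F^2\le2$. One scan evaluates $F$.

Put $\tau=T^{-1/2}$. The algorithm keeps a point $p_t$ and an explicit skew-symmetric matrix $M$, both initially zero. Write $E=K-M$. Each iteration evaluates $F(p_t)$ and finds $p'\in\mathcal P$ with
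$$\langle F(p_t)+(M+\tau I)(p'-p_t),\ p-p'\rangle\ge0\quad\text{for all }p\in\mathcal P.\tag{7}$$
This variational inequality is strongly monotone, so it has a solution, and solving it needs no scan. Put $d=p'-p_t$. A second scan gives $F(p')$, and hence $Ed=F(p')-F(p_t)-Md$.

**Case 1: $\|Ed\|>\tau\|d\|$.** Put $e=d/\|d\|$ and $a=Ee$, which is orthogonal to $e$. Add $ae^T-ea^T$ to $M$ and keep $p_t$. This lowers $\|E\|_F^2$ by $2\|a\|^2>2/T$. So the case occurs at most $T$ times.

**Case 2: $\|Ed\|\le\tau\|d\|$.** Record $p'$, and let $p_{t+1}$ be the projection of $p_t-F(p')/\tau$ onto $\mathcal P$. The projection inequality, (7) and the case assumption give, respectively, for every $p\in\mathcal P$,
$$\begin{aligned}
\langle F(p'),p_{t+1}-p\rangle&\le\tfrac\tau2\big(\|p-p_t\|^2-\|p-p_{t+1}\|^2-\|p_{t+1}-p_t\|^2\big),\\
\langle F(p')-Ed,p'-p_{t+1}\rangle&\le\tfrac\tau2\big(\|p_{t+1}-p_t\|^2-\|d\|^2-\|p_{t+1}-p'\|^2\big),\\
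\langle Ed,p'-p_{t+1}\rangle&\le\tfrac\tau2\big(\|d\|^2+\|p_{t+1}-p'\|^2\big).
\end{aligned}$$
Adding them and using skew-symmetry,
$$\langle F(p),p'-p\rangle=\langle F(p'),p'-p\rangle\le\tfrac\tau2\big(\|p-p_t\|^2-\|p-p_{t+1}\|^2\big).$$

Stop when $2T$ points have been recorded, and let $\bar p=(\bar\xi,\bar\zeta)$ be their average. Summing the last inequality gives, for all $p=(\xi,\zeta)\in\mathcal P$,
$$\Lambda(\bar\xi,\zeta)-\Lambda(\xi,\bar\zeta)=\langle F(p),\bar p-p\rangle\le\frac\tau{2T}=\frac1{2T^{3/2}}.$$
Maximizing over $p$ proves the stated inequality with $u=o+h\bar\xi$ and $m=m_{\sqrt l\,\bar\zeta}$. The iterations use at most $6T$ scans, and one more scan gives $\Phi(u)$ and $m$. $\square$

## B Proof of Lemma 9

For $j\in\{k-1,k\}$, let $\mathcal G_{k,j}$ be the law of $G=VH$. Here $V$ is a Haar orthogonal $k\times k$ matrix. The matrix $H$ is an independent $k\times k$ matrix whose first $j$ rows are standard Gaussian and whose remaining row, if any, is zero. Thus $\mathcal G_{k,k}$ is the standard Gaussian law, while $\mathcal G_{k,k-1}$ is supported on singular matrices.

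**Lemma 15.** *If $k\ge4q\ge4$, then $\mathcal G_{k,k-1}$ and $\mathcal G_{k,k}$ are $(q,\sqrt{q/k})$-indistinguishable.*

*Proof.* Both laws are invariant under orthogonal multiplication on either side. By the singular value decomposition, they are also invariant under transposition.

Rotate the first $j$ rows of $H$ so that its first column becomes $\chi e_1$, and absorb this rotation into $V$. The other columns remain Gaussian, and $V$ remains Haar and independent. Next write $V=W_a\operatorname{diag}(1,V')$, where $a=Ve_1$ and $W_a$ is a fixed measurable choice of an orthogonal matrix with first column $a$. This gives
$$G=W_a\begin{pmatrix}\chi&g^T\\0&G'\end{pmatrix},$$
where $a$ is uniform on the sphere, $\chi^2\sim\chi_j^2$, $g$ is standard Gaussian, $G'\sim\mathcal G_{k-1,j-1}$, and all four are independent.

It suffices to consider deterministic algorithms. Count each scan as two one-sided products. Let $\Delta(k,i)$ be the supremum, over algorithms making $i$ products, of the Kullback–Leibler divergence of the transcript under $\mathcal G_{k,k-1}$ from the transcript under $\mathcal G_{k,k}$.

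By the invariances, we may assume that the first product is $Ge_1$. Reveal $(a,\chi,g)$, which determines it. Every later product with $G$ or $G^T$ can then be answered with one product with $G'$ or $G'^T$. The chain rule gives
$$\Delta(k,i)\le\mathrm{KL}(\chi^2_{k-1}\,\|\,\chi^2_k)+\Delta(k-1,i-1).$$

Let $\psi=(\log\Gamma)'$. The function $\psi'$ is decreasing, and $\psi'(t)\le2/t$ for $t\ge1$. So for $j\ge2$,
$$\mathrm{KL}(\chi^2_j\,\|\,\chi^2_{j+1})=\log\Gamma\big(\tfrac{j+1}2\big)-\log\Gamma\big(\tfrac j2\big)-\tfrac12\psi\big(\tfrac j2\big)\le\tfrac18\psi'\big(\tfrac j2\big)\le\frac1{2j}.$$
In the first $2q$ steps we have $j\ge k/2$. Hence $\Delta(k,2q)\le2q/k$, and Pinsker's inequality completes the proof. $\square$

We also need two standard results.

- By Kashin's theorem [9], there is an absolute constant $c_1\in(0,2]$ such that, for each $k$, some orthogonal matrix $U$ satisfies $\|f\|_1+\|Uf\|_1\ge c_1\sqrt k\,\|f\|$ for all $f\in\mathbb R^k$.
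- A standard Gaussian matrix with at most $k$ rows and $k$ columns has norm greater than $3\sqrt k$ with probability at most $e^{-k/2}$ [6].

*Proof of Lemma 9.* Put $\epsilon=\eta/3$ and $k=\lceil q/\epsilon^2\rceil$. For $z=(t,z')\in\mathbb R\times\mathbb R^k$, let $f(z)=Gz'-te_1$. The switch consists of the $N=4k$ linear forms
$$\pm\frac{[f(z)]_i}{4\sqrt k},\qquad\pm\frac{[Uf(z)]_i}{4\sqrt k},\qquad i=1,\dots,k.$$
Their norms are at most $1$ whenever $\|G\|\le3\sqrt k$. A scan of the switch needs one scan of $G$, and
$$S(z)=\frac{\|f(z)\|_1+\|Uf(z)\|_1}{16k^{3/2}}\ge\frac{c_1\|f(z)\|}{16k}.$$

Suppose that $G\sim\mathcal G_{k,k}$. Then $S$ vanishes at $\bar z=(1,G^{-1}e_1)$. The number $1/\|G^{-1}e_1\|$ is the distance from the first row of $G$ to the span of the other rows. It is distributed as the absolute value of a standard Gaussian, so it is at least $\epsilon$ except with probability at most $0.8\epsilon$. In that case the switch is $L$-open with $L=2/\epsilon$.

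Suppose that $G\sim\mathcal G_{k,k-1}$. Then $a=Ve_k$ is a uniform unit vector with $a^TG=0$, so $\|f(z)\|\ge|[a]_1t|$. The density of $[a]_1$ is at most $\sqrt{k/(2\pi)}$. Hence $|[a]_1|\ge\epsilon/\sqrt k$ except with probability at most $0.8\epsilon$. In that case the switch is $\kappa$-closed with $\kappa=c_1\epsilon/(16k^{3/2})\le1/2$.

Condition each law on its good event and on $\|G\|\le3\sqrt k$. This changes each law by at most $0.8\epsilon+e^{-k/2}\le\epsilon$ in total variation. By Lemma 15, the resulting switches are $(q,3\epsilon)$-indistinguishable. Finally, $L/\kappa=O(k^{3/2}/\epsilon^2)=O(\eta^{-5}q^{3/2})$. $\square$

## C Proof of Lemma 10

Since $R\ge1$ and $\|u_j\|\le2R$, we have $\|\nabla p_j\|\le1/2$ and $|p_j(0)|\le1$. Both $\Psi_j$ vanish at $0$, so comparison with $0$ shows that the minimizer of (5) has norm at most $4R$ for $C'\le C$. We specify each sample by its residual, which is an affine function.

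**SVM.** Add a coordinate $s$, and use sixteen blocks of $N$ samples each. In a switch block, $a$ runs over the rows of switch $j$. In every other block the samples are identical.

| Type | Blocks | Residual | Multiplier for $128\le C'\le C_0$ |
|---|---|---|---|
| switch | one for each $j$ | $1-s/4+\frac12\langle a,z_j\rangle$ | $0$ |
| gate | one for each $j$ | $p_j(w)+(1-p_j(0))(1-s/4)$ | $0$ |
| drive | 2 | $1+3s/4-8\langle v_0,v\rangle/C_0$ | $1$ |
| pin | 8 | $1-s/4$ | $3/4+32/C'$ |
| idle | 2 | $1$ | $1$ |

Every residual has constant term $1$ and gradient of norm at most $1$, so these are valid SVM samples.

Replace the loss of each drive sample by its residual. This gives a lower bound on the objective (1). The contributions to its slope in $s$ are:

- $s/C'$ from the regularizer;
- $3/32$ from the drive blocks;
- between $-3/32$ and $0$ from the switch and gate blocks together;
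- $-1/8$ from the pin blocks when $s<4$, and $0$ when $s>4$.

For $C'\ge128$, the slope is thus negative for $s<4$ and positive for $s>4$. So the minimizer has $s=4$, where the lower bound equals the objective of (5) plus a constant. At that minimizer, the drive residual is at least $4-32R^2/C_0>0$. The lower bound is therefore tight there, which proves item 1.

For item 2, the solution at $C'\le C_0$ is $((C'/C_0)v_0,0,0,4)$. The switch and pin residuals are zero, the gate residuals are nonpositive, and the others are positive. So the multipliers in the table satisfy the sign conditions. They also give
$$\frac{C'}lX^T\theta=\Big(\frac{C'}{C_0}v_0,\ 0,\ 0,\ C'\Big(-\frac3{32}+\frac18\Big(\frac34+\frac{32}{C'}\Big)\Big)\Big),$$
whose last coordinate is $4$. Hence they form a dual solution.

**LAD.** Use sixteen blocks of $2N$ samples each, and put $Y=4R+1$. In the two switch blocks take the functions $p=\frac12\langle a,z_j\rangle$. In the two gate blocks take $N$ copies of $p=p_j$. For each such $p$, include two samples with residuals $p$ and $Y+p$. Their average loss satisfies
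$$\tfrac12\big(|p|+|Y+p|\big)\ge[p]_++Y/2,$$
with equality when $p\ge-Y$. Two drive blocks have residual $Y-8\langle v_0,v\rangle/C_0$. The other ten blocks are idle, with residual $0$.

The objective (1) is then at least the objective of (5) plus a constant, with equality when $\|w\|\le4R$. This proves item 1. For item 2, assign the multiplier $-1$ to each residual $p$, the multiplier $1$ to each residual $Y+p$ and each drive sample, and $0$ to the idle samples. The paired samples cancel in $X^T\theta$, and the drive samples give the solution $((C'/C_0)v_0,0,0)$.

In both constructions, $X$ is a fixed matrix plus scaled copies of the switch matrices in fixed positions, and all copies of a switch occupy the same columns. This proves item 3. $\square$
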